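\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\theoremstyle{plain}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{corollary}[equation]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[equation]{Remark}
\numberwithin{equation}{section}
\newcommand{\re}{\mathbb R}
\newcommand{\cn}{\mathbb C}
\newcommand{\na}{\mathbb N}
\newcommand{\E}{\mathbb E}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Unitary ensembles with Gamma type determinants]{A converse to Selberg's formula: unitary ensembles on the half-line with Gamma type determinants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Determinants of Laguerre and Jacobi ensembles have moments of Gamma type. We ask which other ensembles share this property. Let $w$ be a weight function on $(0,\infty)$ with finite moments of all orders. We prove that the determinant of the unitary ensemble with weight $w$ has moments of Gamma type in every dimension if and only if, up to scaling, $w$ is $x^{a-1}e^{-x}$, or $x^{a-1}(1-x)^{b-1}(1-cx)$ on $(0,1)$ with $0\le c<1$. For $c>0$ the parameters of the moment formula are given by the zeros of a Meixner polynomial. The formula holds for all $\beta>0$, and it yields a decomposition into independent factors as well as mod-Gaussian convergence. For every other weight of the above kind whose own moments are of Gamma type, the Mellin transform of the unitary determinant has a non-real zero in some dimension.
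\end{abstract}

\maketitle

\section{Introduction}

\noindent
{\it Moments of Gamma type:}
We call a meromorphic function {\it of Gamma type} if it can be written as
\begin{equation}\label{GT}
C D^s\prod_{j=1}^J\Gamma(u_js+v_j)^{\pm1}
\end{equation}
with real constants $C\ne0$, $D>0$, $u_j\ne0$ and $v_j$. Following Janson \cite{Janson}, a positive random variable $X$ has {\it moments of Gamma type} if $\E[X^s]$ agrees with such a function on an interval. Since $s+v=\Gamma(s+v+1)/\Gamma(s+v)$, any rational factor with real zeros and poles is admitted, see \cite[Remark 1.4]{Janson}.
\medskip

\noindent
{\it Random determinants:}
By Selberg's integral, the determinants of the $\beta$-Laguerre and $\beta$-Jacobi ensembles have moments of Gamma type. Rouault \cite{Rouault} derived limit theorems from these formulas, and Dal Borgo, Hovhannisyan and Rouault \cite{DHR} refined them to mod-Gaussian convergence. Eichelsbacher and Knichel \cite{EK} treated varying dimensions and a long list of further models, among them the chiral and Bogoliubov--de Gennes ensembles and random simplices. They observed that the Laguerre product governs the asymptotics of these models. Behind the matrix models in their list stand only two weights, the Gamma density and the Beta density. It is natural to ask whether any other weight could have been included.
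\medskip

\noindent
{\it Characterisations of the classical weights:}
The closest results known to us start from an algebraic hypothesis. Wolfs \cite[Proposition 2.7]{Wolfs} showed that the Laguerre and Jacobi unitary ensembles are essentially the only orthogonal polynomial ensembles of multiplicative derivative type. Bernstein, Gourevitch and Sahi \cite{BGS} classified a class of orthogonal polynomials with hypergeometric coefficients. Hankel determinants which equal an explicit product times a further polynomial factor are studied in \cite{ERR}. Such factors are what makes our question an analytic one. For a product of Gamma and Beta variables, say, the Mellin transform of the determinant is a Gamma product times a polynomial of growing degree. It is not enough to show that this polynomial has no explicit factorisation. We have to decide whether all of its zeros are real.
\medskip

This paper answers the question for $\beta=2$ and weight functions on $(0,\infty)$ with finite moments of all orders. By Theorem \ref{MAIN}, exactly one family has to be added to the Laguerre and Jacobi weights, namely
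$$
x^{a-1}(1-x)^{b-1}(1-cx),\qquad 0<x<1,\quad 0<c<1 .
$$
Its members give Gamma type moments for every $\beta>0$ and every dimension. This follows from Aomoto's integral \cite{Aomoto}, once its value is read as a Meixner polynomial in the Mellin variable. The work lies in the converse. It shows, for example, that the property is lost if $c$ is negative, if a second linear factor is added, or if a linear factor not vanishing at $0$ is attached to the Laguerre weight. We do not prove a converse for a single value $\beta\ne2$.

Section 2 introduces the models and computes the moments for the additional family. Section 3 contains the facts on Gamma type functions that we need. The main theorem is stated in Section 4, where it is reduced to three asymptotic statements. These are proved in Section 5. Section 6 gives a product decomposition, mod-Gaussian convergence, and a characterisation of the GUE among even weights. Quoted results are listed in the Appendix.

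\section{Classes of models}

\subsection{Ensembles with a general weight}
A {\it weight} is a measurable function $w\ge0$ on $(0,\infty)$ with $0<\int_0^\infty x^jw(x)\,dx<\infty$ for all $j\in\na_0$. For $\beta>0$ and $n\ge1$, let $(\lambda_1,\dots,\lambda_n)$ have density proportional to
\begin{equation}\label{density}
\prod_{1\le i<j\le n}|\lambda_i-\lambda_j|^\beta\prod_{i=1}^nw(\lambda_i),
\end{equation}
and write $\det W_n^{w,\beta}=\lambda_1\cdots\lambda_n$. Put
$$
m(s)=\int_0^\infty x^sw(x)\,dx,\qquad H_n(s)=\det\bigl[m(s+i+j)\bigr]_{i,j=0}^{n-1},\qquad H_0=1.
$$
By Heine's formula, $n!\,H_n(s)$ is the integral of $(\lambda_1\cdots\lambda_n)^s$ against \eqref{density} with $\beta=2$. Hence $H_n$ is positive and log-convex on the real interval where $m$ converges, and
\begin{equation}\label{Heine}
\E\bigl[(\det W_n^{w,2})^s\bigr]=H_n(s)/H_n(0).
\end{equation}
We shall work with the quotients
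$$
F_n(s)=\frac{H_n(s+1)^2}{H_n(s)H_n(s+2)},\qquad \Lambda_n(s)=\frac{H_{n+1}(s)}{H_n(s+2)} .
$$
The second is the Christoffel function at the origin, that is, the minimum of $\int P^2x^sw\,dx$ over real polynomials with $\deg P\le n$ and $P(0)=1$. The Desnanot--Jacobi identity gives the discrete Toda equation
\begin{equation}\label{Toda}
1-F_n(s)=\frac{H_{n+1}(s)H_{n-1}(s+2)}{H_n(s)H_n(s+2)}=\frac{\Lambda_n(s)}{\Lambda_{n-1}(s)} .
\end{equation}

\subsection{Laguerre and Jacobi ensembles}
Let $a,b>0$ and $\gamma=\beta/2$, and set
$$
\alpha_j=a+(j-1)\gamma,\qquad A_j=a+b+(n+j-2)\gamma .
$$
By Selberg's formula \eqref{Selberg} and its Laguerre limit, $\E[(\det W_n^{w,\beta})^s]$ equals
\begin{equation}\label{classical}
\prod_{j=1}^n\frac{\Gamma(\alpha_j+s)}{\Gamma(\alpha_j)}\qquad\text{and}\qquad
\prod_{j=1}^n\frac{\Gamma(\alpha_j+s)\Gamma(A_j)}{\Gamma(\alpha_j)\Gamma(A_j+s)}
\end{equation}
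for $w=x^{a-1}e^{-x}$ and $w=x^{a-1}(1-x)^{b-1}1_{(0,1)}$ respectively.

\subsection{Jacobi ensembles with a linear factor}
Let $0<c<1$. The Meixner polynomials
$$
M_n(\xi)={}_2F_1(-n,-\xi;b/\gamma;1-1/c)
$$
are orthogonal for the masses $(b/\gamma)_\xi\,c^\xi/\xi!$ on $\na_0$. Their zeros $\xi_1<\dots<\xi_n$ are therefore real and positive, and an integer lies strictly between any two of them. In particular $\xi_j>j-1$, so that
$$
B_j:=a+b+(n-1+\xi_j)\gamma>A_j .
$$

\begin{proposition}\label{new}
Let $w(x)=x^{a-1}(1-x)^{b-1}(1-cx)1_{(0,1)}(x)$ with $0<c<1$. For all $\beta>0$, $n\ge1$ and $\Re s>-a$,
\begin{equation}\label{Mellinnew}
\E\bigl[(\det W_n^{w,\beta})^s\bigr]=\prod_{j=1}^n\frac{\Gamma(\alpha_j+s)\Gamma(A_j)}{\Gamma(\alpha_j)\Gamma(A_j+s)}\cdot\frac{1+s/B_j}{1+s/A_j}.
\end{equation}
\end{proposition}

\begin{proof}
Write $1-cx=c\,((c^{-1}-1)+(1-x))$, expand the product over the eigenvalues and apply Aomoto's formula \eqref{Aom}. With $y=n-1+(a+b)/\gamma$, the total mass of \eqref{density} is
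$$
c^nS_n(a,b+1)\sum_{j=0}^n\binom nj(c^{-1}-1)^j\frac{(y)_j}{(b/\gamma)_j}=c^nS_n(a,b+1)\,M_n(-y).
$$
As a function of $a$, the last factor is a constant multiple of $B_1\cdots B_n$. Now replace $a$ by $a+s$ and take the quotient.
\end{proof}

\section{Functions of Gamma type and their zeros}

The zeros and poles of a function $F$ of Gamma type are real, and their multiplicities are bounded. Let $Z$ and $\Pi$ be their counting measures. The series for the trigamma function gives
\begin{equation}\label{tri}
(\log F)''(s)=\int(s-z)^{-2}\,(\Pi-Z)(dz).
\end{equation}
If there are only finitely many zeros and poles, $F$ is thus a rational function times an exponential. Suppose that $F$ has no zeros or poles on some right half-line. Applying the last observation to the product of the factors with $u_j<0$, we see that $F$ has a representation \eqref{GT} with all $u_j>0$.

Real zeros force limits to be analytic off the real axis. We use this in the following form.

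\begin{lemma}\label{normal}
Let $\Pi_n,Z_n$ be positive measures on $(-\infty,0]$ with $\sup_n\int(1-z)^{-2}d\Pi_n<\infty$, and let $g_n:(0,\infty)\to\re$ satisfy $g_n''(\sigma)=\int(\sigma-z)^{-2}(\Pi_n-Z_n)(dz)$. If $g_n\to g$ pointwise on an interval, then $g_n''$ converges locally uniformly on $\cn\setminus(-\infty,0]$ to a holomorphic extension of $g''$.
\end{lemma}

\begin{proof}
A fixed second difference of $g_n$ stays bounded, and hence so does $\int(1-z)^{-2}dZ_n$. The family $(g_n'')$ is therefore normal. Every limit point equals $g''$ on the interval.
\end{proof}

The dimensions one and two already restrict the weight to a Meijer $G$-function.

\begin{proposition}\label{hyper}
Let $w$ be a weight such that $m$ is of Gamma type and $H_2$ has only real zeros. Then, with real parameters, $p\ge1$ and $p\ge q$,
\begin{equation}\label{mform}
m(s)=CD^s\,\frac{\Gamma(s+a_1)\cdots\Gamma(s+a_p)}{\Gamma(s+b_1)\cdots\Gamma(s+b_q)} .
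\end{equation}
\end{proposition}

\begin{proof}
Since $m$ is finite and positive on $[0,\infty)$, we may take all $u_j>0$. In closed sectors avoiding the negative axis, Stirling's formula gives
$$
\log m(s)=\kappa_1s\log s+\kappa_2s+\kappa_3\log s+\kappa_4+O(1/s)
$$
with real coefficients. By the Riemann--Lebesgue lemma, $(\kappa_1,\kappa_3)\ne(0,0)$. Hence
\begin{equation}\label{F1}
F_1(s)=1-C_1s^{-j}(1+o(1))\quad\text{with } j\in\{1,2\}\text{ and } C_1\neq0 .
\end{equation}
By the reflection formula, $F_1=F_-T$ in the upper half-plane. Here $T$ is a finite product of factors $(1-e^{2\pi i(us+v)})^{\pm1}$ with $u>0$, and $F_-$ is an exponential times a product of factors $\Gamma(1-us-v)^{\pm1}$. The Stirling expansion of $F_-$ is valid for $\pi/2\le\arg s\le\pi$. It coincides with that of $F_1$, because $T-1$ decays exponentially on the imaginary axis. So $F_-$ satisfies \eqref{F1} in this quadrant.

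Suppose that $T\not\equiv1$. Then $T(s)=1+C_2e^{i\omega s}(1+o(1))$ uniformly as $\Im s\to\infty$, with $\omega>0$ and $C_2\ne0$. Let $l\to\infty$ through multiples of $2\pi/\omega$. Locally uniformly in $\zeta$,
$$
l^j\bigl(F_1(-l+i\tfrac j\omega\log l+\zeta)-1\bigr)\longrightarrow C_2e^{i\omega\zeta}-(-1)^jC_1 .
$$
By Hurwitz's theorem, $H_2(s)=m(s)m(s+2)(1-F_1(s))$ has non-real zeros, which was excluded.

Thus $F_1=F_-$, and $F_1$ has only finitely many zeros and poles. On a left half-line, the order of $m$ at $s$ therefore has vanishing second difference. Being bounded, it is $1$-periodic there. So $m(s+1)/m(s)$ has finitely many zeros and poles. It behaves like a power at $+\infty$, and hence equals $D\prod_{i\le p}(s+a_i)/\prod_{j\le q}(s+b_j)$. The quotient of the two sides of \eqref{mform} is then periodic, of Gamma type and free of zeros and poles, hence constant. Finally, $m(s+1)/m(s)$ is positive and strictly increasing on $[0,\infty)$, which gives $p\ge q$ and $p\ge1$.
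\end{proof}

\section{Main Theorem}

\begin{theorem}\label{MAIN}
For a weight function $w$ on $(0,\infty)$ with finite moments of all orders, the following are equivalent.
\begin{itemize}
\item[(a)] $\det W_n^{w,\beta}$ has moments of Gamma type for all $n\ge1$ and all $\beta>0$.
\item[(b)] $\det W_n^{w,2}$ has moments of Gamma type for all $n\ge1$.
\item[(c)] $m$ is of Gamma type, and all the meromorphic functions $H_n$ have only real zeros.
\item[(d)] Up to a constant factor and a dilation, $w$ is almost everywhere equal to
$$
x^{a-1}e^{-x}\qquad\text{or}\qquad x^{a-1}(1-x)^{b-1}(1-cx)\,1_{(0,1)}(x),
$$
where $a,b>0$ and $0\le c<1$.
\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{classical} and Proposition \ref{new}, (d) implies (a), and (a) contains (b). By \eqref{Heine} and analytic continuation, (b) implies (c).

Assume (c). After a dilation, $m$ is given by \eqref{mform} with $D=1$. Put
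$$
k=p-q\ge0 .
$$
Each $H_n$ is $m^n$ times a rational function with real zeros and poles, so \eqref{tri} applies to it. The first order recurrence for $m$ says that $w$ solves a generalised hypergeometric differential equation in the sense of distributions. Its finite singular points are $0$ and, if $k=0$, the point $1$. They are regular singular, with real exponents. After multiplying $w$ by a constant, we therefore have $w(x)=x^{a-1}h(x)$ with $a>0$ and
\begin{equation}\label{origin}
h(x)=\bigl(\log\tfrac1x\bigr)^r\Bigl(1+O\bigl(1/\log\tfrac1x\bigr)\Bigr),\qquad x\to0,
\end{equation}
for some $r\in\na_0$. If $k=0$, then $m(s)^{1/s}\to1$, so $h$ is supported on $I=(0,1)$, and near $1$ it lies between two powers of $1-x$. If $k\ge1$, we put $I=(0,\infty)$, and by \cite[Section 6]{Janson}
\begin{equation}\label{tail}
h(x)\sim Cx^\theta\exp(-kx^{1/k}),\qquad x\to\infty,
\end{equation}
for some $C>0$ and $\theta\in\re$. In both cases $h$ is analytic on $I$ and has finitely many zeros there.

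From here to the end of Section 5 we shift the variable $s$ by $a$, so that
$$
m(s)=\int_Ix^{s-1}h(x)\,dx,\qquad\Re s>0 .
$$
Then $m$ has a pole of order $r+1$ at $0$, and the zeros of all $H_n$ lie in $(-\infty,0]$. Their poles lie in a fixed set $\mathcal P\subset(-\infty,0]$, which is a finite union of progressions $z-\na_0$ and contains $-\na_0$. Counting the rows of the determinant in which a pole occurs, we find that
\begin{equation}\label{poles}
\text{a pole of $H_n$ at $z$ has order at most } p\min(n,|z|+1).
\end{equation}

Proposition \ref{P1} shows that $k\le1$, and Proposition \ref{P2} that $m/\Gamma$ is entire. In each residue class modulo $1$, the numerator of $m/\Gamma$ then has at most as many Gamma factors as the denominator. If $k=1$, it follows that $m(s)=\Gamma(s)P(s)$ with a polynomial $P$. If $k=0$, it follows that $m(s)=\Gamma(s)P(s)/\Gamma(s+b')$ with a rational function $P$, which becomes a polynomial when $b'$ is increased by a suitable integer. Here $b'>\deg P$, because $m(s)\to0$ as $s\to\infty$. So $m$ is a finite linear combination of the functions $\Gamma(s+j)$, or of the functions $\Gamma(s)/\Gamma(s+b'-j)$ with $j<b'$, where $j\in\na_0$. Inverting the Mellin transform gives
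\begin{equation}\label{Chr}
h(x)=e^{-x}R(x)\quad(k=1)\qquad\text{or}\qquad h(x)=(1-x)^{b-1}R(x)\quad(k=0),
\end{equation}
where $R$ is a polynomial with $R(0)=1$, and in the second case $b>0$ and $R(1)\neq0$. By Proposition \ref{P3}, $R=1$ in the first case, and $R=1-cx$ with $0\le c<1$ in the second. This is (d).
\end{proof}

\section{The key asymptotics}

Throughout this section we assume (c) and keep the normalisations of Section 4. Constants may depend on $w$.

\subsection{The tail of the weight}
We first let $s$ grow in proportion to $n$.

\begin{proposition}\label{P1}
We have $k\le1$.
\end{proposition}

\begin{proof}
Suppose that $k\ge2$, and let $\sigma>0$. Substitute $\lambda_i=n^ky_i$ in Heine's integral. By \eqref{origin}, \eqref{tail} and the Laplace principle for log-gases,
$$
n^{-2}\log H_n(n\sigma)-k(\sigma+1)\log n\longrightarrow g(\sigma):=-\min_\mu\Bigl(\int V_\sigma\,d\mu-\iint\log|y-y'|\,d\mu\,d\mu\Bigr),
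$$
where $V_\sigma(y)=ky^{1/k}-\sigma\log y$. By \eqref{poles} and Lemma \ref{normal}, $1-F_n(n\sigma)$ converges locally uniformly on $\cn\setminus(-\infty,0]$ to $Y:=1-e^{-g''}$.

{\bf Step 1: a differential equation for $Y$.}
Since $yV_\sigma'(y)$ increases, the minimiser $\mu_\sigma$ lives on an interval $[y_-,y_+]\subset(0,\infty)$. Put $\nu=1/k$, $y_0=\sqrt{y_-y_+}$ and $\rho=(y_-+y_+)/(2y_0)$. By Laplace's integral for the Legendre functions, the endpoint equations \eqref{endpoints} read
$$
y_0^\nu P_{\nu-1}(\rho)=\sigma,\qquad y_0^\nu P_\nu(\rho)=\sigma+2 .
$$
The quotient $\Phi=P_\nu/P_{\nu-1}=P_\nu/P_{-\nu}$ exceeds $1$ on $(1,\infty)$ and tends to infinity with $\rho$. Also $\Phi(1)=1$ and $\Phi'(1)=\nu$. Hence, for large $\sigma$, the equation $\Phi(\rho)=1+2/\sigma$ determines $\rho=1+2k/\sigma+\cdots$ as an analytic function of $1/\sigma$.

Differentiating the Euler--Lagrange equation in $\sigma$ gives $\partial_\sigma\mu_\sigma=\frac12(\omega_\infty-\omega_0)$. Here $\omega_\infty$ is the arcsine law on $[y_-,y_+]$, and $\omega_0$ is the balayage of $\delta_0$, which is the image of $\omega_\infty$ under $y\mapsto y_0^2/y$. As $g'=\int\log y\,d\mu_\sigma$, we get $g''=\log\frac{1+\rho}2$, that is, $Y=\frac{\rho-1}{\rho+1}$. The contiguous relations of the Legendre functions give $(\rho^2-1)\Phi'=\nu(2\rho\Phi-1-\Phi^2)$. In the variable $x=\sigma+1$ this becomes
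\begin{equation}\label{ODE}
(1-x^2Y)\,Y'=kY(1-Y),\qquad Y=k/x+\cdots\ \text{ analytic at }x=\infty .
\end{equation}

The function $Y$ is holomorphic on $\cn\setminus(-\infty,1]$ and omits $1$. It omits $0$ by \eqref{Toda} and Hurwitz's theorem. Then \eqref{ODE} shows that $x^2Y$ omits $1$ as well.

{\bf Step 2: the point $x=0$.}
We follow the solution of \eqref{ODE} from $-\infty$ along the negative axis. With $\xi=-x$ and $v=xY$ we have
$$
\frac{d\log v}{d\log(1/\xi)}=-1+k\,\frac{\xi+v}{1+\xi v},\qquad v\to k\ \text{ as }\xi\to\infty .
$$
The right side is positive at $v=1$, and it is bounded for $\xi$ in compact subsets of $(0,\infty)$. So $v$ exists and exceeds $1$ for all $\xi>0$. For $\xi<1$ the right side is at least $k-1>0$, whence $v\to\infty$ as $\xi\to0$. The right side then tends to infinity, and so does $\xi v$.

Consequently $Y$ extends holomorphically to $\cn\setminus[0,1]$. There the function $\chi=1/(x^2Y)$ omits $0$ and $1$, and $\chi\to0$ as $x\uparrow0$. By Montel's theorem, applied to the functions $\chi(\varepsilon x)$, we also have $\chi\to0$ along the ray $\arg x=\pi/4$. On this ray,
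$$
x^2\,Y'/Y=k\,\frac{1-x^2\chi}{1-\chi}\longrightarrow k,\qquad\text{hence}\qquad \log Y=-\frac{k+o(1)}x .
$$
Thus $Y\to0$ along the ray, which contradicts $\chi\to0$.
\end{proof}

\subsection{The hard edge}
From now on $k\in\{0,1\}$. We put
$$
N=n^{2-k},\qquad L=\log N .
$$

\begin{proposition}\label{P2}
The function $m/\Gamma$ is entire.
\end{proposition}

We shall see that every additional pole of $m$ attracts zeros of $H_n$ as $n\to\infty$, and that \eqref{Toda} does not allow all of them to arrive along the real axis. Three lemmas prepare this. The first uses the familiar comparison method for Christoffel functions, as in \cite{Lubinsky}. We need the uniformity in $s$.

\begin{lemma}\label{L1}
Uniformly for $\frac12\le s\le L^3$,
$$
\log\Lambda_n(s)=\log\bigl(\Gamma(s)\Gamma(s+1)\bigr)-sL+r\log L+O(sL^{-1/2}).
$$
\end{lemma}

\begin{proof}
Let $\eta=L^{-1/2}$, let $l$ be the largest odd integer below $\eta n$, and put $y=\sqrt{x/(4n)^k}$. With the Chebyshev polynomial $T_l$, define the polynomial $\varphi(x)=\pm T_l(y)/(ly)$, normalised by $\varphi(0)=1$. We have $|T_l(y)|\le\min(1,ly)$ for $y\le1$, and $T_l(y)^2\le(4y^2)^l\le e^{4ly^2}$ for $y\ge1$. Hence
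$$
\varphi(x)^2\le e^{k\eta x}\min\bigl(1,CL/(Nx)\bigr),\qquad x\in I .
$$
Fix a polynomial $\chi$ with $\chi(0)=1$ which vanishes to high order at the zeros of $h$ and, if $k=0$, at $1$. Put $\omega_\pm(x)=e^{-k(1\pm2\eta)x}$. For large $n$ we claim that on $I$
\begin{equation}\label{sandwich}
L^r\varphi^2\chi^2\omega_+\le(1+\eta)h,\qquad \varphi^2\chi^2h\le(1+\eta)L^r(Nx)^{-r/L}\omega_- .
\end{equation}
Let $A$ be a large constant. For $x\le L^A/N$, both inequalities follow from \eqref{origin} and
$$
L-A\log L\le\log(1/x)\le L(Nx)^{-1/L}.
$$
For $x>L^A/N$ we have $\varphi^2\le CL^{1-A}e^{k\eta x}$ and, with $C$ independent of $A$,
$$
\chi^2e^{-k(1+\eta)x}\le L^Ch,\qquad\chi^2h\le L^Ce^{-k(1-\eta/2)x},\qquad(Nx)^{-r/L}\ge L^{-C}e^{-k\eta x/2}.
$$
This proves \eqref{sandwich} if $A$ is large enough.

Now multiply extremal polynomials by $\varphi\chi$. By the first inequality, $(1+\eta)\Lambda_n(s)$ is at least $L^r$ times the Christoffel function of $x^{s-1}\omega_+$ on $I$. By the second, $\Lambda_n(s)$ is at most $(1+\eta)L^rN^{-r/L}$ times that of $x^{s-r/L-1}\omega_-$. In both cases the degree is $n(1+O(\eta))$. The explicit values \eqref{Cref} give the result.
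\end{proof}

Let $G$ be the Barnes function. Its zeros are the points $-\ell$, $\ell\in\na_0$, with multiplicity $\ell+1$. Put
$$
f_n=F_n(1),\qquad\tau_n=f_1+\dots+f_n .
$$

\begin{lemma}\label{L2}
The divisor of $H_nG$ (zeros minus poles) tends vaguely to zero, and
$$
F_n(s)=f_n\,s\,(1+o(1))\quad\text{locally uniformly on }\cn\setminus\mathcal P .
$$
Moreover $f_n\to0$, $f_{n+1}/f_n\to1$ and $\tau_n\sim L$.
\end{lemma}

\begin{proof}
Let $Z_j$ and $\Pi_j$ count the zeros and poles of $H_j$. From $(\log H_j)''(1)\ge0$, \eqref{tri} and \eqref{poles} we get, for $j\le n$,
\begin{equation}\label{apriori}
\int(1-z)^{-2}dZ_j\le\int(1-z)^{-2}d\Pi_j\le CL .
\end{equation}
Hence the tenth derivative of $\log(H_jG)$ is $O(Ls^{-8})$ for $s\ge1$.

Let $1\le y\le L^2$, $s\in[y,2y]$ and $J=\lceil yL^{1/5}\rceil$. The definition of $\Lambda_n$ and the relation $G(s+1)=\Gamma(s)G(s)$ give
$$
\log(H_nG)(s)=\sum_{j<J}\log\frac{\Lambda_{n-1-j}(s+2j)}{\Gamma(s+2j)\Gamma(s+2j+1)}+\log(H_{n-J}G)(s+2J).
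$$
Apply $\Delta_y^{10}$, the tenth difference with step $y$. It removes the affine terms in Lemma \ref{L1}, so
\begin{equation}\label{tenth}
\Delta_y^{10}\log(H_nG)(s)=O(J^2L^{-1/2})+O(y^{10}LJ^{-8})=O(y^2L^{-1/10}).
\end{equation}
For $z\le0$, the quantity $-\Delta_y^{10}\log(s-z)$ is comparable to $(1+|z|/y)^{-10}$. Therefore \eqref{tenth} and \eqref{poles} give $Z_n[-y,0]\le Cy^2$. For $y>L^2$, \eqref{apriori} gives $Z_n[-y,0]\le CLy^2\le Cy^{5/2}$.

The divisors are thus vaguely precompact, and $|z|^{-3}$ is uniformly integrable at infinity with respect to them. By \eqref{tenth} with $y=1$ and the uniqueness theorem for Stieltjes transforms, every limit point is a signed measure whose tenth difference vanishes. As it vanishes on $(0,\infty)$, it is zero.

The logarithmic derivative of $F_n(s)/s$ is the integral of $-2/((s-z)(s-z+1)(s-z+2))$ against the divisor. It tends to zero locally uniformly off $\mathcal P$, which proves the formula for $F_n$. By \eqref{Toda} and Lemma \ref{L1}, $1-f_n=\Lambda_n(1)/\Lambda_{n-1}(1)\to1$ and $\tau_n\sim-\log\Lambda_n(1)\sim L$. Finally, $F_n(3)/F_{n+1}(1)=\Lambda_n(1)\Lambda_n(3)/\Lambda_n(2)^2\to3$, so $f_{n+1}/f_n\to1$.
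\end{proof}

Fix $\delta\in[0,1)$ and put $z_\ell=-\delta-\ell$ for $\ell\in\mathbb Z$. Choose $\varepsilon_0\le1/20$ so that the discs of radius $2\varepsilon_0$ about these points meet $\mathcal P$ at most in their centres. We call the zeros $z_\ell+\varepsilon$ of $H_n$ with $0<|\varepsilon|<\varepsilon_0$ the zeros {\it of level} $\ell$, and we set
$$
D_{n,\ell}(u)=\prod_{\text{level }\ell}(1-\varepsilon u),\qquad\rho_{n,\ell}^2=\sum_{\text{levels}\,\le\,\ell}\varepsilon^2 .
$$
For $\ell<0$ we have $D_{n,\ell}=1$. For fixed $\ell\ge0$, Lemma \ref{L2} shows that $\rho_{n,\ell}\to0$. It also shows that, for large $n$, the degree of $D_{n,\ell}$ is the order of the pole of $H_nG$ at $z_\ell$, which is at most $p(\ell+1)$. Thus $(H_nG)(z_\ell+\varepsilon)$ equals $D_{n,\ell}(1/\varepsilon)$ times a holomorphic function without zeros in $|\varepsilon|\le\varepsilon_0$.

\begin{lemma}\label{L3}
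{\rm(i)} For large $n$ we have $|\rho_{n+1,\ell}-\rho_{n,\ell}|\le C_\ell f_n\rho_{n,\ell}$. If $\delta=\ell=0$, then $C_\ell$ may be replaced by $o(1)$.

{\rm(ii)} Let $M\ge0$ and $n_i\to\infty$ with $\rho_{n_i,M}>0$. Along a subsequence, the polynomials $D_{n,\ell}(u/\rho_{n_i,M})$, $\ell\le M$, converge to polynomials $D_\ell(\tau,u)$ as $\tau_n-\tau_{n_i}\to\tau\in[0,\infty)$. The limits have only real zeros, are not all equal to $1$, and satisfy
\begin{equation}\label{chain}
\partial_\tau\log\frac{D_\ell}{D_{\ell-2}}=(\delta+\ell)\Bigl(\frac{D_{\ell-1}^2}{D_\ell D_{\ell-2}}-1\Bigr),\qquad0\le\ell\le M,\qquad D_{-1}=D_{-2}=1 .
\end{equation}
\end{lemma}

\begin{proof}
Put $K_{n,\ell}=D_{n,\ell-1}^2/(D_{n,\ell}D_{n,\ell-2})$. By Lemma \ref{L2} and the maximum principle,
$$
F_n(z_\ell+\varepsilon)=f_n\,(z_\ell+\varepsilon)\,K_{n,\ell}(1/\varepsilon)\,(1+o(1)),
$$
where the last factor is holomorphic and tends to $1$ uniformly in $|\varepsilon|\le\varepsilon_0$. So $\log(1-F_n)$ is holomorphic for $2\rho_{n,\ell}\le|\varepsilon|\le\varepsilon_0$. On the inner circle it equals $f_n((\delta+\ell)K_{n,\ell}(1/\varepsilon)+o(1))$. If $\rho_{n,\ell}=0$, it is holomorphic in the whole disc.

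Let $e_j(n,\ell)=[u^j]\log D_{n,\ell}=-\frac1j\sum\varepsilon^j$. Since the zeros are real, $|e_j(n,\ell)|\le C\rho_{n,\ell}^j$. Take logarithms in \eqref{Toda} on $|\varepsilon|=\varepsilon_0$ and compare the coefficients of $\varepsilon^{-j}$, $j\ge1$. For $\log(1-F_n)$ we compute them on the inner circle. This gives
$$
e_j(n+1,\ell)-e_j(n,\ell)=e_j(n,\ell-2)-e_j(n-1,\ell-2)+f_n\bigl((\delta+\ell)[u^j]K_{n,\ell}+o(\rho_{n,\ell}^j)\bigr).
$$
Define $V_{j,\ell}=V_{j,\ell-2}+(\delta+\ell)[u^j]K_{n,\ell}$, with $V_{j,\ell}=0$ for $\ell<0$. This is a fixed polynomial in the $e_i(n,\ell')$ with $i\le j$ and $\ell'\le\ell$. It is homogeneous of degree $j$ if $e_i$ is given degree $i$. By induction on $\ell$,
\begin{equation}\label{Euler}
e_j(n+1,\ell)-e_j(n,\ell)=f_n\bigl(V_{j,\ell}+o(\rho_{n,\ell}^j)\bigr).
\end{equation}
Indeed, $f_n\to0$ and $f_{n-1}\sim f_n$, so \eqref{Euler} for the levels up to $\ell-2$ allows us to replace $n-1$ by $n$ in the increment of level $\ell-2$.

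The case $j=2$ gives (i), where $V_{2,0}=0$ if $\delta=0$. By (i), the rescaled coefficients $e_j/\rho_{n_i,M}^j$ are bounded on bounded ranges of $\tau_n-\tau_{n_i}$. For them, \eqref{Euler} is an Euler scheme with steps $f_n\to0$ for the system $\partial_\tau e_j(\ell)=V_{j,\ell}$, which is \eqref{chain}. Now (ii) follows from the Arzel\`a--Ascoli theorem. The limit is not trivial, since $-2\sum_{\ell\le M}e_2(\ell)=1$ at $\tau=0$.
\end{proof}

The system \eqref{chain} is a version of the Wronskian recursion of Adler and Moser \cite{AM}. The last step below adapts the observation that the locus of Airault, McKean and Moser \cite{AMM} has no real points.

\begin{proof}[Proof of Proposition \ref{P2}]
{\bf Step 1: the pole of $m$ at $0$ is simple.}
Take $\delta=0$ and suppose that $r\ge1$. Near $0$, $H_n(s)$ is $m(s)H_{n-1}(s+2)$ plus a holomorphic function. So there are $r$ zeros of level $0$, and $\rho_{n,0}=e^{-o(\tau_n)}$ by Lemma \ref{L3}(i).

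We show that zeros of level $1$ lie much closer to their pole. By \eqref{Toda},
$$
\Lambda_{j-1}(s)-\Lambda_j(s)=\Lambda_{j-1}(s+1)^2\,\frac{F_{j-1}(s+2)}{\Lambda_{j-1}(s+2)},
$$
which is non-negative for real $s>-2$ outside $\mathcal P$. For real $\varepsilon$ with $0<|\varepsilon|<\varepsilon_0$ and large $j$, Lemmas \ref{L1} and \ref{L2} give
$$
\Lambda_{j-1}(\varepsilon)-\Lambda_j(\varepsilon)\ge f_je^{-\tau_j/10},\qquad
\Lambda_{j-1}(\varepsilon-1)-\Lambda_j(\varepsilon-1)\ge f_je^{\tau_j/2}\Lambda_{j-1}(\varepsilon)^2 .
$$
Consider the indices $j$ with $\tau_n-1\le\tau_j\le\tau_n$. By the first inequality, those with $|\Lambda_{j-1}(\varepsilon)|\le e^{-\tau_n/10}/8$ contribute at most $\frac14+o(1)$ to $\sum f_j$. Summing the second inequality over the others, we obtain
$$
m(\varepsilon-1)-\Lambda_n(\varepsilon-1)\ge c_1e^{3\tau_n/10}
$$
with $c_1>0$. At a zero of $H_{n+1}$ of level $1$ we have $\Lambda_n(\varepsilon-1)=0$. As $|m(\varepsilon-1)|\le C|\varepsilon|^{-p}$, this forces $|\varepsilon|\le Ce^{-3\tau_n/(10p)}$.

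Lemma \ref{L3}(ii) with $M=1$ now produces a solution with $D_1\equiv1$ and $D_0\not\equiv1$. But \eqref{chain} for $\ell=1$ then says $D_0^2=1$. Hence $r=0$.

{\bf Step 2: an additional pole attracts zeros.}
Suppose that $m/\Gamma$ has a pole, and choose $\delta$ so that it is one of the $z_\ell$. We claim that for some $\ell_0$ we have $\rho_{n,\ell_0}>0$ for all large $n$. Otherwise Lemma \ref{L3}(i) shows that, for each $\ell$ and all large $n$,
\begin{equation}\label{unit}
H_nG\text{ is holomorphic and non-zero at }z_\ell .
\end{equation}
Put $m_j=m(z_j+\varepsilon)$. Then $H_n(z_\ell+\varepsilon)=\det[m_{\ell-i-j}]$ is an affine function of $m_\ell$, with coefficient $H_{n-1}(z_{\ell-2}+\varepsilon)$. If $\delta>0$, the first $\ell$ for which $m_\ell$ has a pole at $\varepsilon=0$ contradicts \eqref{unit}.

Let $\delta=0$. Then $m_0$ has a simple pole, while the largest order $\nu$ of a pole of an $m_j$ is at least $2$. Define $\sum_{j\ge0}t_jx^j$ as the formal inverse of $\sum_{j\ge0}m_jx^j$. Some $t_\ell$ has a pole at $\varepsilon=0$. For otherwise, repeated reduction of $(\sum\varepsilon^\nu m_jx^j)(\sum t_jx^j)=\varepsilon^\nu$ modulo $\varepsilon$ would show that $\varepsilon^\nu$ divides $t_0=1/m_0$. Take the first such $\ell$, and replace $m_\ell$ by $m_\ell+m_0^2t_\ell$. This turns $t_\ell$ into $0$.

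In the modified matrix, replace row $i$ by $\sum_{l=0}^{\ell-i}t_l\cdot(\text{row }i+l)$ for $0\le i\le\ell$. All entries become holomorphic, and the determinant is multiplied by $t_0^{\ell+1}$. So the modified determinant has a pole of order at most $\ell+1$. It differs from $H_n(z_\ell+\varepsilon)$ by $m_0^2t_\ell H_{n-1}(z_{\ell-2}+\varepsilon)$, which by \eqref{unit} has a pole of order at least $2+1+(\ell-1)$. Thus $H_nG$ has a pole at $z_\ell$, and the claim follows.

{\bf Step 3: a self-similar solution.}
By Lemma \ref{L3}(i) there is a constant $K$ with $\rho_{n,\ell_0}e^{K\tau_n}\to\infty$. Let $M>\ell_0$. Then $\rho_{n,M}e^{K\tau_n}\to\infty$ as well, so there are infinitely many $n_i$ at which this sequence does not exceed any of its later values. Apply Lemma \ref{L3}(ii) to them. The limit satisfies
$$
\rho(\tau)^2:=-2\sum_{\ell\le M}e_2(\ell)\ge e^{-2K\tau},
$$
and $K$ does not depend on $M$.

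The system \eqref{chain} is triangular. It expresses $\partial_\tau e_j(\ell)+(\delta+\ell)e_j(\ell)$ as a polynomial without constant term in the $e_i(\ell)$, $i<j$, and in the coefficients of lower levels. If $\delta=0$, then $D_0=1$ by Step 1. Hence every $e_j(\ell)$ is a finite linear combination of functions $\tau^ie^{-\omega\tau}$ with $\omega>0$. In particular $\rho(\tau)^2\sim C\tau^ie^{-\alpha\tau}$ with $0<\alpha\le2K$, and the bounded quotients $e_j(\ell)/\rho^j$ converge. Letting $T\to\infty$ in $D_\ell(T+\tau,u/\rho(T))$, we obtain a non-trivial solution of \eqref{chain} of the form
$$
D_\ell=\prod_i\bigl(1-\varepsilon_{\ell,i}\,u\,t^{-\alpha}\bigr),\qquad t=e^{\tau/2},
$$
with real $\varepsilon_{\ell,i}$ and at most $p(\ell+1)$ factors.

If $D_\ell=D_{\ell-1}=1$, then \eqref{chain} gives $\partial_\tau D_{\ell-2}=(\delta+\ell)(D_{\ell-2}-1)$. Since $D_{\ell-2}\to1$ as $\tau\to\infty$, this forces $D_{\ell-2}=1$. So $D_{M'}\ne1$ for some $M'\in\{M-1,M\}$. Fix a real $u$ such that the numbers $c_i=\varepsilon_{M',i}u$ lie in $[-1,1]$ and one of them equals $1$.

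{\bf Step 4: the zeros cannot all be real.}
Put $\psi_\ell=t^{\delta+\ell+1/2}D_\ell/D_{\ell-1}$ and $U_\ell=\psi_\ell\,(1/\psi_\ell)''$ for $\ell\ge-1$, with derivatives in $t$. Equation \eqref{chain} becomes
$$
(\psi_\ell\psi_{\ell-1})'=2(\delta+\ell)\psi_{\ell-1}^2 .
$$
So $\psi_\ell$ and $1/\psi_{\ell-1}$ have constant Wronskian, and $\psi_\ell''=U_{\ell-1}\psi_\ell$. Hence $U_\ell=U_{\ell-1}-2(\log\psi_\ell)''$ is a Darboux transform of $U_{\ell-1}$. Starting from $U_{-1}=(\delta^2-\frac14)t^{-2}$, we find
$$
U_\ell=\frac{(\delta+\ell+1)^2-\frac14}{t^2}-2(\log D_\ell)'' .
$$
The potential $U_{-1}$ is regular at $t=1$, while $U_{M'}$ has a double pole there. By Theorem \ref{DG}, the coefficient of $t-1$ in the Laurent series of $U_{M'}$ vanishes. That is,
\begin{equation}\label{locus}
(\delta+M'+1)^2-\tfrac14+\sum_iE(c_i)=0,
\end{equation}
where $E(c)$ is the third derivative at $t=1$ of $\log(1-ct^{-\alpha})$ if $c<1$, and of $\log\frac{1-t^{-\alpha}}{t-1}$ if $c=1$.

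For $0<c<1$ we have $E(c)>0$, as is seen by differentiating $-\sum_jc^jt^{-\alpha j}/j$. For $c\in[-1,0]\cup\{1\}$ and $0<\alpha\le2K$, we have $|E(c)|\le C_K$. Therefore \eqref{locus} implies $M^2-\frac14\le C_K\,p(M+1)$. This is false for large $M$, so $m/\Gamma$ has no pole.
\end{proof}

\subsection{Polynomial factors}

\begin{proposition}\label{P3}
Let $h$ be as in \eqref{Chr}. If $k=1$, then $R$ is constant. If $k=0$, then $R$ is constant, or linear with its zero in $(1,\infty)$.
\end{proposition}

\begin{proof}
Let $t_j$ be the distinct zeros of $R$, with multiplicities $d_j$, and let $d=\deg R$. Let $\pi_n$ be the monic orthogonal polynomials for the classical weight $x^{s-1}h(x)/R(x)$, and let $Q_n(s)$ be $H_n(s)$ divided by the Hankel determinant of that weight. By Christoffel's formula, $Q_n$ is a non-zero constant times
\begin{equation}\label{Cformula}
\det\bigl[\pi_{n+i}^{(l)}(t_j)\bigr],\qquad0\le i<d,\quad0\le l<d_j .
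\end{equation}
It is a polynomial in $s$ if $k=1$, and a rational function with $O(n)$ poles if $k=0$. All its zeros and poles lie in $(-\infty,0]$.

{\bf Step 1: the location of the $t_j$.}
Let $s=\sigma\sqrt N$ with $\sigma$ large and fixed. For large $n$, the zeros $x_i$ of $\pi_{n+d}$ lie in $[\sigma^2/5,5n]$ if $k=1$, see \cite[\S6.31]{Szego}. If $k=0$, they lie in $[1-C/\sigma,1]$, because the entries of the Jacobi matrix of $1-x$ are then $O(1/\sigma)$. Hence $C^{-1}\le R(x_i)\le Cn^d$.

Let $\mathcal J$ be the Jacobi matrix of size $n+d$. Then $Q_n$ is the leading $n\times n$ minor of $R(\mathcal J)$, and Cauchy interlacing gives $\log Q_n=\sum_i\log R(x_i)+O(\log n)$. With constants $C_n$ independent of $\sigma$, it follows that
$$
g_n(\sigma):=\frac1{\sqrt N}\log\frac{Q_n}{|\pi_{n+d}(0)|^d}+C_n=\sum_j\frac{d_j}{\sqrt N}\log\Bigl|\frac{\pi_{n+d}(t_j)}{\pi_{n+d}(0)}\Bigr|+o(1).
$$

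The functions $\pi_{n+d}'/(\sqrt N\pi_{n+d})$ are locally bounded off $[1-C/\sigma,1]$ if $k=0$. If $k=1$, they are bounded on $|t|\le\sigma^2/10$, since $\sum1/x_i=(n+d)/s$. By the Laguerre and Jacobi differential equations, they converge to the solution $v(t)$, regular at $0$, of
$$
tv^2+\sigma v+1=0\quad(k=1),\qquad tv^2+\sigma v+\frac{1+\sigma}{1-t}=0\quad(k=0).
$$
So $g_n\to g=\sum_jd_j\Re\int_0^{t_j}v\,dt$. After two differentiations in $\sigma$ the integral is elementary. With $T_j=t_j/(t_j-1)$ we obtain, for $k=1$ and $k=0$ respectively,
$$
g''=\sum_jd_j\Bigl(\frac1\sigma-\frac1{\sqrt{\sigma^2-4t_j}}\Bigr),\qquad
g''=\sum_j\frac{d_j}{1+\sigma}\Bigl(\frac1\sigma-\frac1{\sqrt{\sigma^2+4(1+\sigma)T_j}}\Bigr).
$$

Since $|\pi_n(0)|$ equals $(s)_n$ or $(s)_n/(s+b+n-1)_n$, Lemma \ref{normal} applies to $g_n$. So $g''$ is holomorphic on $\cn\setminus(-\infty,0]$. The roots of the quadratics are simple, and different $t_j$ give different roots, so branch points cannot cancel. All these roots must therefore lie in $(-\infty,0]$. For $k=1$ this is impossible, as the roots are $\pm2\sqrt{t_j}\neq0$. For $k=0$ it means $T_j>1$, that is, $t_j>1$.

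{\bf Step 2: an expansion for negative $s$.}
It remains to exclude $d\ge2$ when $k=0$ and all $t_j>1$. The polynomials
$$
t^{1-s}(t-1)^{1-b}\frac{d^n}{dt^n}\bigl[t^{s+n+i-1}(t-1)^{b+n-1}\bigr],\qquad0\le i<d,
$$
have degree $n+i$ and leading coefficient $(s+b+n+i-1)_n$, and they are orthogonal to all polynomials of degree less than $n$. For non-real $s$ we may use them in \eqref{Cformula} without changing the zeros. Write the derivatives as Cauchy integrals and symmetrise over the variables belonging to the same $t_j$. We find that the non-real zeros of $Q_n$ are those of
$$
I_n=\oint\!\cdots\!\oint\Delta(z)\prod_j\Delta(z_{j,1},\dots,z_{j,d_j})\prod_{l=1}^{d_j}\frac{z_{j,l}^{s+n-1}(z_{j,l}-1)^{b+n-1}}{(z_{j,l}-t_j)^{n+d_j}}\,dz_{j,l}.
$$
Here $\Delta$ is the Vandermonde determinant, $z$ is the list of all $d$ variables, and $z_{j,l}$ circles $t_j$ in $\cn\setminus(-\infty,1]$.

Put $s=-(1+x)n+\zeta$, with $x$ near $1$, $\Re\zeta$ bounded and $\Im\zeta=O(\log n)$. The phase of $z_{j,l}$ is $S_j(z)=\log(z-1)-\log(z-t_j)-x\log z$. It has exactly two critical points, both simple, namely
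$$
z_j^\pm=\sqrt{t_j}\,e^{\pm i\theta_j},\qquad2\sqrt{t_j}\cos\theta_j=1+t_j-\frac{t_j-1}x,\qquad0<\theta_j<\pi .
$$
As functions of $1/x$, the $\theta_j$ have the pairwise different branch points $(\sqrt{t_j}\mp1)/(\sqrt{t_j}\pm1)$, so they are linearly independent. We may therefore fix $x$ such that the numbers $\theta_j$ are rationally independent.

The function $\Re S_j$ is constant on the circle $|z|=\sqrt{t_j}$. So one path of steepest descent from $z_j^+$ runs inside this circle and the other outside. By symmetry they cannot cross the real axis, and they end at $1$ and $\infty$, the only points where $\Re S_j=-\infty$. We deform the loop around $t_j$ into this path and its mirror image.

Apply Laplace's method. The factor $z^\zeta$ costs at most a power of $n$ away from the saddles, and it is asymptotically constant on neighbourhoods of size $n^{-2/5}$. If $l$ variables sit at the same saddle, their squared Vandermonde determinant contributes $n^{-l^2/2}$ times a non-zero Gaussian integral. Let $l_j$ be the number of variables at $z_j^+$. After division by the leading term for $l=(l_j)=0$, the integral $I_n$ becomes
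\begin{equation}\label{expansion}
\sum_{0\le l_j\le d_j}(c_l+o(1))\prod_jn^{l_j(d_j-l_j)}X_j^{l_j},\qquad X_j=e^{2in\Im S_j(z_j^+)}e^{2i\theta_j\zeta},
\end{equation}
with constants $c_l\neq0$ and $c_0=1$. We pass to a subsequence along which $e^{2in\Im S_j(z_j^+)}\to\omega_j$ for each $j$.

{\bf Step 3: a multiple zero.}
Suppose that some $d_j\ge2$. Then $\kappa=\max_j(d_j-1)/(2\theta_j)$ is positive and is attained at a single index $j_0$. Put $\zeta=i\kappa\log n+\zeta'$. The term of \eqref{expansion} with index $l$ has order $n^{\sum l_j(d_j-l_j-2\theta_j\kappa)}$. It tends to zero unless $l$ is $0$ or the $j_0$-th unit vector. So \eqref{expansion} converges to $1+c'e^{2i\theta_{j_0}\zeta'}$ with $c'\neq0$. By Hurwitz's theorem $Q_n$ has non-real zeros, a contradiction.

{\bf Step 4: several simple zeros.}
Suppose that all $d_j=1$ and $d\ge2$. Put $P(X)=\sum c_lX^l$. Then \eqref{expansion} converges locally uniformly to $\phi(\zeta)=P((\omega_je^{2i\theta_j\zeta})_j)$. The coefficient of $X_1$ in $P$ has modulus
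$$
\prod_{j\ge2}\frac{|z_1^+-z_j^-|}{|z_1^--z_j^-|}>1 .
$$
So $P$ has a zero in the open unit polydisc, while $P(0)=1$. Let $y>0$ be maximal such that the closed polydisc with radii $e^{-2\theta_jy}$ contains a zero of $P$. By the maximum principle for $1/P$ on the smaller polydiscs, there is a zero with $|X_j|=e^{-2\theta_jy}$ for all $j$.

By Kronecker's theorem, suitable real translates of $\phi$ converge to an exponential sum with constant term $1$ which vanishes at $iy$. Two applications of Hurwitz's theorem show that $\phi$, and then $Q_n$, has a non-real zero. This contradiction proves $d\le1$.
\end{proof}

\section{Random matrix ensembles}

\subsection{Jacobi ensembles with a linear factor}
The additional family keeps two well known features of the classical determinants, compare \cite{Rouault,DHR,EK}. We use the notation of Section 2 and write $\Psi=\Gamma'/\Gamma$.

\begin{corollary}
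Let $w$ be as in Proposition \ref{new}, with $a,b,c$ and $\beta>0$ fixed.
\begin{itemize}
\item[(a)] $\det W_n^{w,\beta}$ is distributed as a product of $n$ independent variables. With $b_n=b+(n-1)\gamma$, the $j$-th of them has the law
$$
\frac{A_j}{B_j}\,\mathrm{Beta}(\alpha_j,b_n)+\Bigl(1-\frac{A_j}{B_j}\Bigr)\,\mathrm{Beta}(\alpha_j,b_n+1).
$$
\item[(b)] Let $X_n$ be the centred log-determinant and $t_n$ its variance. Then $t_n=\frac2\beta\log n+O(1)$, and $X_n$ converges mod-Gaussian: locally uniformly on $\Re s>-a$,
$$
e^{-t_ns^2/2}\,\E\bigl[e^{sX_n}\bigr]\longrightarrow\prod_{j\ge1}\frac{\Gamma(\alpha_j+s)}{\Gamma(\alpha_j)}\exp\Bigl(-s\Psi(\alpha_j)-\frac{s^2}2\Psi'(\alpha_j)\Bigr).
$$
\end{itemize}
\end{corollary}

\begin{proof}
Part (a) follows from \eqref{Mellinnew} and $\frac{1+s/B}{1+s/A}=\frac AB+(1-\frac AB)\frac A{A+s}$. For (b), note that $B_j>A_j>(n-1)\gamma$. The factors in \eqref{Mellinnew} which involve $A_j$ or $B_j$ therefore contribute to the logarithm a linear term, a bounded multiple of $s^2$, and $O(1/n)$. Moreover $\sum_{j\le n}\Psi'(\alpha_j)=\gamma^{-1}\log n+O(1)$, and the $j$-th factor of the infinite product is $1+O(j^{-2})$.
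\end{proof}

\subsection{Even weights and the GUE}

\begin{corollary}
Let $w$ be an even weight function on $\re$ with finite moments of all orders, and consider \eqref{density} on $\re^n$ with $\beta=2$. Then $|\lambda_1\cdots\lambda_n|$ has moments of Gamma type for all $n$ if and only if, up to a constant factor and a dilation, $w$ is almost everywhere equal to
$$
|x|^{2a-1}e^{-x^2}\qquad\text{or}\qquad|x|^{2a-1}(1-x^2)^{b-1}(1-cx^2)\,1_{(-1,1)}(x),
$$
with $a,b>0$ and $0\le c<1$. If $w$ is in addition continuous and positive on $\re$, only the GUE remains.
\end{corollary}

\begin{proof}
Let $H_n$ belong to the weight $w(\sqrt y)/\sqrt y$ on $(0,\infty)$. Separating even and odd indices in the moment matrix shows that $\E|\lambda_1\cdots\lambda_n|^s$ is a constant multiple of $H_{\lceil n/2\rceil}(s/2)\,H_{\lfloor n/2\rfloor}(s/2+1)$. By induction, all these products are of Gamma type if and only if all $H_n$ are. Now apply Theorem \ref{MAIN}.
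\end{proof}

\subsection{The role of the assumptions}

\begin{remark}
No fixed finite set of dimensions suffices in Theorem \ref{MAIN}. For $w=(x+t)e^{-x}$, the function $H_n(s)$ is the Laguerre product times $n!\,L_n^{(s)}(-t)$. This is a monic real polynomial in $s$, with the simple zeros $-1,\dots,-n$ at $t=0$. Given $n_0$, its zeros are real for all $n\le n_0$ if $t>0$ is small. By the theorem, non-real zeros appear in some higher dimension.
\end{remark}

\begin{remark}
The existence of a density is needed. For the measure $x^{a-1}1_{(0,1)}dx+\kappa\delta_1$ with $\kappa>0$, the function $H_n(s)$ is the Jacobi product times $1+\kappa n(s+a+n-1)$, and so is of Gamma type. We do not classify measures with atoms, or weights on $\re$ which are not even.
\end{remark}

\section{Appendix}

For $a,b,\gamma>0$, Selberg's integral of $\prod_{i<j}|x_i-x_j|^{2\gamma}\prod_ix_i^{a-1}(1-x_i)^{b-1}$ over $(0,1)^n$ is
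\begin{equation}\label{Selberg}
S_n(a,b)=\prod_{j=1}^n\frac{\Gamma(a+(j-1)\gamma)\,\Gamma(b+(j-1)\gamma)\,\Gamma(1+j\gamma)}{\Gamma(a+b+(n+j-2)\gamma)\,\Gamma(1+\gamma)} .
\end{equation}
Under the corresponding probability measure, Aomoto's formula \cite{Aomoto} states that for $l\le n$
\begin{equation}\label{Aom}
\E\prod_{i=1}^l(1-x_i)=\prod_{i=1}^l\frac{b+(n-i)\gamma}{a+b+(2n-i-1)\gamma}.
\end{equation}
By \eqref{Selberg} with $\gamma=1$ and its Laguerre limit, the Christoffel functions of degree $n$ at the origin for $x^{s-1}1_{(0,1)}$ and $x^{s-1}e^{-\kappa x}$ are
\begin{equation}\label{Cref}
\Gamma(s)\Gamma(s+1)\Bigl(\frac{n!}{\Gamma(n+s+1)}\Bigr)^2\qquad\text{and}\qquad\Gamma(s)\Gamma(s+1)\,\frac{\kappa^{-s}\,n!}{\Gamma(n+s+1)} .
\end{equation}
The formulas of Heine and Christoffel can be found in \cite[Chapter II]{Szego}.

Let $V$ be smooth on $(0,\infty)$, tend to $+\infty$ at $0$, and grow faster than $\log y$ at infinity. The Laplace principle for log-gases says that $n^{-2}\log\int\Delta(y)^2\prod_ie^{-nV(y_i)}dy$ converges to minus the minimum of $\int V\,d\mu-\iint\log|y-y'|\,d\mu\,d\mu$ over probability measures, see \cite[Section 2.6]{AGZ} and \cite{ST}. If $yV'(y)$ is increasing, the minimiser is supported on an interval, and the arcsine law $\omega_\infty$ of this interval satisfies
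\begin{equation}\label{endpoints}
\int V'(y)\,\omega_\infty(dy)=0,\qquad\int yV'(y)\,\omega_\infty(dy)=2,
\end{equation}
see \cite[Section IV.1]{ST}.

A meromorphic potential $U$ has {\it trivial monodromy} at $t_0$ if, for every $\lambda\in\cn$, all solutions of $y''=(U-\lambda)y$ are meromorphic at $t_0$. This holds at regular points. If $\psi''=U\psi$ and $\psi\not\equiv0$, the property passes to the Darboux transform $U-2(\log\psi)''$. Indeed, $y\mapsto y'-(\psi'/\psi)y$ maps the solution spaces onto each other for $\lambda\ne0$, and the case $\lambda=0$ follows by continuity.

\begin{theorem}[{\cite[Proposition 3.3]{DG}}]\label{DG}
Let $U=\sum_{j\ge-2}u_j(t-t_0)^j$ have trivial monodromy at $t_0$. Then $u_{-2}=\nu(\nu+1)$ for some $\nu\in\na_0$, and $u_{-1}=u_1=\dots=u_{2\nu-1}=0$. In particular $u_1=0$ if $u_{-2}\neq0$.
\end{theorem}

\begin{thebibliography}{99}

\bibitem{AM} M.~Adler and J.~Moser, \emph{On a class of polynomials connected with the Korteweg--de Vries equation}, Comm. Math. Phys. \textbf{61} (1978), 1--30.

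\bibitem{AMM} H.~Airault, H.~P. McKean and J.~Moser, \emph{Rational and elliptic solutions of the Korteweg--de Vries equation and a related many-body problem}, Comm. Pure Appl. Math. \textbf{30} (1977), 95--148.

\bibitem{AGZ} G.~W. Anderson, A.~Guionnet and O.~Zeitouni, \emph{An introduction to random matrices}, Cambridge University Press, 2010.

\bibitem{Aomoto} K.~Aomoto, \emph{Jacobi polynomials associated with Selberg integrals}, SIAM J. Math. Anal. \textbf{18} (1987), 545--549.

\bibitem{BGS} J.~Bernstein, D.~Gourevitch and S.~Sahi, \emph{Hypergeometric orthogonal polynomials of Jacobi type}, preprint, 2024.

\bibitem{DHR} M.~Dal Borgo, E.~Hovhannisyan and A.~Rouault, \emph{Mod-Gaussian convergence for random determinants and random characteristic polynomials}, arXiv:1707.00449.

\bibitem{DG} J.~J. Duistermaat and F.~A. Gr\"unbaum, \emph{Differential equations in the spectral parameter}, Comm. Math. Phys. \textbf{103} (1986), 177--240.

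\bibitem{ERR} \"O.~E\u{g}ecio\u{g}lu, T.~Redmond and C.~Ryavec, \emph{Almost product evaluation of Hankel determinants}, Electron. J. Combin. \textbf{15} (2008); arXiv:0704.3398.

\bibitem{EK} P.~Eichelsbacher and L.~Knichel, \emph{Fine asymptotics for models with Gamma type moments}, arXiv:1710.06484.

\bibitem{Janson} S.~Janson, \emph{Moments of Gamma type and the Brownian supremum process area}, Probab. Surv. \textbf{7} (2010), 1--52.

\bibitem{Lubinsky} D.~S. Lubinsky, \emph{A new approach to universality limits at the edge of the spectrum}, Contemp. Math. \textbf{458} (2008), 281--290.

\bibitem{Rouault} A.~Rouault, \emph{Asymptotic behavior of random determinants in the Laguerre, Gram and Jacobi ensembles}, ALEA \textbf{3} (2007), 181--230.

\bibitem{ST} E.~B. Saff and V.~Totik, \emph{Logarithmic potentials with external fields}, Springer, 1997.

\bibitem{Szego} G.~Szeg\H{o}, \emph{Orthogonal polynomials}, 4th ed., American Mathematical Society, 1975.

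\bibitem{Wolfs} T.~Wolfs, \emph{Multiple orthogonal polynomial ensembles of derivative type}, arXiv:2503.17832.

\end{thebibliography}

\end{document}
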